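\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\CR}{\mathrm{CR}}

\begin{document}

\title{A Corrected 3-Competitive Policy for Age of Information in the
Multi-Source M/G/1 Model, with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sources generate updates according to Poisson processes and share a
non-preemptive channel with general, source-dependent transmission delays.
Saurav (2022) stated that a certain randomized policy meets every feasible
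vector of targets for the expected average age of information (AoI) within a
factor of 3. We show that for that policy the statement is false: the ratio is
unbounded, even for two sources with deterministic delays. We give a short
proof of the same guarantee, in the same model and with the same constant, for
a modified randomized policy. It serves the sources in the order given by
randomly shifted periodic clocks, and leaves spare capacity idle. Its expected
average AoI is bounded by a sum of three terms, none of which exceeds the
target. When tuned using the second moments of the delays, it is also
3-competitive for the weighted sum objective. For the original policy, we
recover the per-source factor of 3 under a moment condition that holds, for
example, for exponential delays whose means are within a factor of 3 of each
other.
\end{abstract}

\section{Introduction} \label{sec:intro}

Monitoring and control systems act on the latest updates that have reached
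them. When many sources share one channel, a scheduler must keep all of these
updates recent, although it controls neither when updates appear nor how long
they take to send. Simple schedulers with guarantees that are easy to verify
are therefore of interest.

We study this problem in the multi-source M/G/1 model of
Saurav~\cite{saurav}. Updates are generated according to Poisson processes,
each source has its own delay distribution, and transmissions cannot be
preempted. Freshness is measured by the long-term average of the \emph{age of
information} (AoI)~\cite{kaul}, abbreviated AAoI. Each source $\ell$ has a
target $\alpha_\ell$ for its expected AAoI. The main theorem of~\cite{saurav}
concerns a policy $\pi_R$ that repeatedly picks a source independently at
random. It states that if some policy meets all the targets, then $\pi_R$ meets
them within a factor of $3$.

That theorem is false as stated, so either the policy or the hypotheses must
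change. The difficulty is that $\pi_R$ distributes all of the channel time
among the sources. It can thus serve a slow source far more often than needed,
and every other source ages during each such service. We prove the following.
\begin{enumerate}
\item A modified randomized policy $\pi_P$ is $3$-competitive in the full model
of~\cite{saurav}, with no added assumption on the delays
(Theorem~\ref{thm:main}). Its parameters depend only on the targets and the
mean delays. Unlike $\pi_R$, it keeps one counter per source.
\item With parameters that also use the second moments of the delays, $\pi_P$
is $3$-competitive for the weighted sum of the expected AAoI
(Theorem~\ref{thm:sum}).
\item The ratio of $\pi_R$ is unbounded for both objectives
(Theorem~\ref{thm:counter}). Its per-source ratio is at most $3$ under a
condition on the first two moments of the delays (Theorem~\ref{thm:piR}).
\end{enumerate}

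The proof of Theorem~\ref{thm:main} separates three causes of age: a source may
have no recent packet, it is served only occasionally, and long transmissions
block the channel. Each cause gives a lower bound for every policy, and under
$\pi_P$ the three contributions at worst add up. The argument needs neither the
two auxiliary policies of~\cite{saurav}, nor its lower bound on the variance of
inter-generation times, nor the resulting quadratic description of the
parameters.

Several ingredients come from earlier work. The decomposition of the area under
the age curve is from~\cite{kaul}. Lower bounds that combine service rates with
a load constraint appear in~\cite{kadota,saurav}. From~\cite{saurav} we also
keep the device of idling for one simulated delay when the chosen source has
nothing to send. Gamgam, Akar and Ulukus~\cite{gamgam} express the AAoI of
cyclic and probabilistic schedules through two moments of the gaps between
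services, when updates can be generated at will. Lemmas~\ref{lem:slot}
and~\ref{lem:piR} adapt their formulas to Poisson generation. Merging periodic
clocks is the idea of stride scheduling~\cite{stride}, and random shifts of
evenly spaced visits are used in~\cite{kempe}. Sun et al.~\cite{sun} showed
that waiting can reduce AoI. Blocking by long messages and deliberate idle time
also figure in the $3$-approximation of Kenyon and Schabanel~\cite{kenyon} for
data broadcast with deterministic lengths. The closest successor
of~\cite{saurav} that we know is by Saurav and Vaze~\cite{vaze}. It states a
ratio of $4$ for a weighted objective under Poisson generation, again with
independent picks (see Remark~\ref{rem:vaze}).

Section~\ref{sec:model} fixes the model. Section~\ref{sec:capacity} gives
necessary conditions on feasible targets, and Section~\ref{sec:policy} defines
$\pi_P$ and proves the main theorem. Section~\ref{sec:sum} treats weighted
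sums. Section~\ref{sec:piR}, which is not needed for the main theorem, returns
to $\pi_R$. The lemmas are proved in the appendices.

\section{System Model} \label{sec:model}

There are $N$ sources and one monitor. Source $\ell$ generates packets
according to a Poisson process with mean inter-generation time
$\mu_\ell\in(0,\infty)$. The channel carries one packet at a time. A
transmission by source $\ell$ lasts for a time with distribution $\cD_\ell$,
independently of the generation processes and of the history up to its start.
This distribution has mean $\gamma_\ell<\infty$ and second moment
$m_\ell\le\infty$.

The AoI of source $\ell$ is $\Delta_\ell(t)=t-\lambda_\ell(t)$, where
$\lambda_\ell(t)$ is the largest generation time among its packets delivered by
time $t$, or $0$ if there is none. A packet of source $\ell$ is \emph{fresh} at
time $t$ if it was generated after $\lambda_\ell(t)$.

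\begin{definition}
A \emph{policy} is a causal, possibly randomized, rule for starting
transmissions. It may idle, but it never interrupts a transmission. The
expected AAoI of source $\ell$ under policy $\pi$ is
$A_\ell(\pi)=\E_\pi[L_\ell]$, where
\begin{align}
L_\ell=\limsup_{t\to\infty}\frac1t\int_0^t\Delta_\ell(u)\,du .
\end{align}
\end{definition}

\begin{definition}
The \emph{capacity region} $\cC$ consists of the vectors
$\valpha\in\mathbb{R}^N$ for which some policy has $A_\ell\le\alpha_\ell$ for
all $\ell$. A policy $\pi$, whose parameters may depend on $\valpha$, has
\emph{competitive ratio}
\begin{align}
\CR_\pi=\sup_{\valpha\in\cC}\ \max_\ell\ A_\ell(\pi)/\alpha_\ell .
\end{align}
\end{definition}

\begin{remark}
In~\cite{saurav}, $L_\ell$ is written as a limit. The upper limit only admits
more competing policies. For $\pi_P$ and $\pi_R$ the limit exists almost surely
(Lemma~\ref{lem:slot}), so our results hold under either convention.
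\end{remark}

\section{Capacity Region $\cC$} \label{sec:capacity}

For a vector $\bT=(T_1,\dots,T_N)$ of positive \emph{periods}, let
\begin{align}
\rho(\bT)=\sum_{n=1}^N\frac{\gamma_n}{T_n},\qquad
V(\bT)=\sum_{n=1}^N\frac{m_n}{2T_n}.
\end{align}
Suppose that each source $n$ transmits once per $T_n$ time units on average.
Then $\rho$ is the fraction of time for which the channel is busy. Also, a
transmission of length $d$ adds at least $d^2/2$ to the area under the age
curve of \emph{every} source, and $V$ is the rate at which these areas
accumulate.

\begin{lemma} \label{lem:lower}
Let $\valpha\in\cC$, and set
\begin{align} \label{eq:T}
T_n=2(\alpha_n-\gamma_n),\qquad n=1,\dots,N.
\end{align}
Then, for every source $\ell$,
\begin{enumerate}
\item[(a)] $\mu_\ell\le\alpha_\ell-\gamma_\ell$, so that $T_\ell>0$;
\item[(b)] $\rho(\bT)\le1$;
\item[(c)] $V(\bT)\le\alpha_\ell$, so that every $m_n$ is finite.
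\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{Randomized Policy $\pi_P$} \label{sec:policy}

\begin{definition} \label{def:slot}
To give a \emph{slot} to source $\ell$ is to transmit its newest packet if it
has a fresh one, and otherwise to idle for a time drawn independently from
$\cD_\ell$.
\end{definition}

In both cases the length of the slot has distribution $\cD_\ell$, independently
of the generation processes and of the past. In both cases, when the slot ends,
the monitor holds the newest packet that source $\ell$ had generated when the
slot began, if there was one.

Fix $\bT$ with $\rho=\rho(\bT)\le1$. On a virtual time axis, source $n$ has
\emph{ticks} at $U_n,\,U_n+T_n,\,U_n+2T_n,\dots$, where the $U_n$ are
independent and uniform on $[0,T_n)$. Almost surely no two ticks coincide. The
policy $\pi_P$ (Algorithm~\ref{alg}) moves along this axis. It idles for
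$1-\rho$ units of real time per unit of virtual time, and it stops at each tick
to give a slot to the owner of that tick.

\begin{algorithm}
\caption{Policy $\pi_P$ with periods $\bT$.}
\label{alg}
\begin{algorithmic}
\STATE set $v\gets0$, and $v_n\gets U_n$ for each source $n$.
\LOOP
\STATE let $\ell$ be the source with the smallest $v_\ell$.
\STATE idle for $(1-\rho)(v_\ell-v)$ time units.
\STATE give a slot to source $\ell$, and wait until it ends.
\STATE set $v\gets v_\ell$, and then $v_\ell\gets v_\ell+T_\ell$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The next lemma applies to both $\pi_P$ and $\pi_R$.

\begin{lemma} \label{lem:slot}
Suppose that source $\ell$ is served only in slots, whose starting times $s_k$
and lengths $d_k$ ($k\ge1$) are jointly independent of packet generation. Put
$Y_k=s_{k+1}-s_k$ and $Y=Y_1$. Assume that $(Y_k,d_k)_{k\ge1}$ is stationary,
that $d_{k+1}$ is independent of $Y_k$, that $\E[Y^2]<\infty$, and that
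$s_k/k\to\E[Y]>0$ almost surely. Then the time average of $\Delta_\ell$
converges almost surely, and
\begin{align} \label{eq:slot}
A_\ell=\mu_\ell+\gamma_\ell+\frac{\E[Y^2]}{2\E[Y]}.
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Under $\pi_P$, the gap $Y$ has mean $T_\ell$ and variance at most
$2T_\ell V(\bT)$. This gives the following bound.

\begin{lemma} \label{lem:upper}
If $\rho(\bT)\le1$ and every $m_n$ is finite, then for every source $\ell$,
\begin{align} \label{eq:upper}
A_\ell(\pi_P)\le\mu_\ell+\Big(\gamma_\ell+\frac{T_\ell}{2}\Big)+V(\bT).
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem} \label{thm:main}
With the periods \eqref{eq:T}, $\CR_{\pi_P}\le3$.
\end{theorem}
\begin{IEEEproof}
Let $\valpha\in\cC$. By Lemma~\ref{lem:lower}, $\pi_P$ is well defined and
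Lemma~\ref{lem:upper} applies. In \eqref{eq:upper}, the first term is at most
$\alpha_\ell$ by (a), the second equals $\alpha_\ell$ by \eqref{eq:T}, and the
third is at most $\alpha_\ell$ by (c).
\end{IEEEproof}

\section{Weighted Sum Expected AAoI Minimization} \label{sec:sum}

Suppose that weights $w_\ell>0$ are given in place of targets, and that the
cost of a policy is $\Gamma(\pi;\bw)=\sum_\ell w_\ell A_\ell(\pi)$. If some
$m_n$ is infinite, then $\cC$ is empty by Lemma~\ref{lem:lower}, and every
policy has infinite cost. Otherwise, let $\bT^*$ minimize
\begin{align}
F(\bT)=\sum_{\ell=1}^N w_\ell
\Big(\mu_\ell+\gamma_\ell+\frac{T_\ell}{2}+V(\bT)\Big)
\end{align}
subject to $\rho(\bT)\le1$ and $T_\ell\ge2\mu_\ell$ for all $\ell$. This convex
program has compact sublevel sets, so its minimum is attained.

\begin{theorem} \label{thm:sum}
If every $m_n$ is finite, then $\pi_P$ with periods $\bT^*$ satisfies
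$\Gamma(\pi_P;\bw)\le3\,\Gamma(\pi;\bw)$ for every policy $\pi$.
\end{theorem}
\begin{IEEEproof}
We may assume that $\pi$ has finite cost. Put $\alpha_\ell=A_\ell(\pi)$, and
define $\bT$ by \eqref{eq:T}. By Lemma~\ref{lem:lower}, $\bT$ satisfies the
constraints and $F(\bT)\le3\sum_\ell w_\ell\alpha_\ell$. By
Lemma~\ref{lem:upper}, $\Gamma(\pi_P;\bw)\le F(\bT^*)\le F(\bT)$.
\end{IEEEproof}

\section{The Original Policy $\pi_R$} \label{sec:piR}

In this section all $\gamma_\ell$ are positive. The policy $\pi_R$
of~\cite{saurav} gives slots back to back, each one independently to source
$\ell$ with probability $p_\ell$. For targets $\valpha$, it takes
$p_\ell\propto1/T_\ell^{\max}$, where
\begin{align} \label{eq:Tmax}
T_\ell^{\max}=a_\ell+\sqrt{a_\ell^2-\mu_\ell^2/2},\qquad
a_\ell=\alpha_\ell-\gamma_\ell .
\end{align}
For weights $\bw$, it takes $p_\ell\propto1/T^o_\ell$, where $\bT^o$ minimizes
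\begin{align} \label{eq:To}
\sum_{\ell=1}^N w_\ell\Big(\frac{\mu_\ell^2}{2T_\ell}+T_\ell\Big)
\quad\text{subject to }\rho(\bT)\le1 .
\end{align}
Theorems 1 and 2 of~\cite{saurav} assert a ratio of at most $3$ in these two
settings. The next result contradicts both once $q\ge15$.

\begin{theorem} \label{thm:counter}
For $q\ge2$, take two sources with deterministic delays, $\mu_1=\gamma_1=1$ and
$\mu_2=\gamma_2=q^2$. Then
\begin{align*}
\CR_{\pi_R}\ge\frac{q^2}{4(q+3)},\qquad
\frac{\Gamma(\pi_R;\bw)}{\inf_\pi\Gamma(\pi;\bw)}\ge\frac{q^2}{8(q+3)},
\end{align*}
where $w_\ell=1/\gamma_\ell$.
\end{theorem}
\begin{IEEEproof}
The periods $T_\ell=q\gamma_\ell$ have $\rho=2/q\le1$ and
$V=(1+q^2)/(2q)\le q/2+1$. Since $\gamma_\ell\ge1$, Lemma~\ref{lem:upper} gives
$A_\ell(\pi_P)\le(q+3)\gamma_\ell$. Hence the targets
$\alpha_\ell=(q+3)\gamma_\ell$ lie in $\cC$, and
$\inf_\pi\Gamma(\pi;\bw)\le2(q+3)$.

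For these targets, \eqref{eq:Tmax} gives $T_\ell^{\max}\propto\gamma_\ell$. In
the variables $T_\ell/\gamma_\ell$, the program \eqref{eq:To} is symmetric and
strictly convex, so also $T^o_\ell\propto\gamma_\ell$. In both settings,
therefore, $p_1\gamma_1=p_2\gamma_2$. By the strong law of large numbers, the
slots of source $2$ fill half of the time. Each has length $q^2$, and source
$1$ delivers nothing during it, so $\Delta_1$ averages at least $q^2/2$ over
it. Thus $A_1(\pi_R)\ge q^2/4$, and both claims follow.
\end{IEEEproof}

\begin{remark}
The step that fails in~\cite{saurav} is the proof of part 3 of its
Proposition 3. The wait of a packet is bounded there by the gap between picks
that contains its generation time, and this gap is assigned the mean of a
typical gap. However, longer gaps are more likely to contain a given generation
time. This is the inspection paradox, and it brings in the second moments of
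the delays.
\end{remark}

\begin{remark} \label{rem:vaze}
The instance also applies to Algorithm 1 in the arXiv version of~\cite{vaze},
with zero transmission costs. That policy likewise spends a time drawn from
$\cD_\ell$ on each independent pick. It uses $p_\ell\propto y_\ell/\mu_\ell$,
where $y\in[0,1]^N$ minimizes $\sum_\ell w_\ell\mu_\ell/y_\ell$ subject to
$\sum_\ell y_\ell\gamma_\ell/\mu_\ell\le1$. Here $y_1=y_2=1/2$, so again
$A_1\ge q^2/4$.
\end{remark}

The effect of the second moments on $\pi_R$ can be computed exactly.

\begin{lemma} \label{lem:piR}
If $p_n>0$ and $m_n<\infty$ for all $n$, then
\begin{align*}
A_\ell(\pi_R)=\mu_\ell+\frac{\sum_np_n\gamma_n}{p_\ell}+\eta,\qquad
\eta=\frac{\sum_np_nm_n}{2\sum_np_n\gamma_n}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:piR}.
\end{IEEEproof}

\begin{theorem} \label{thm:piR}
For $\valpha\in\cC$ and $p_\ell\propto1/T_\ell^{\max}$, every source satisfies
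$A_\ell(\pi_R)\le3(\alpha_\ell-\gamma_\ell)+\eta$. In particular,
$\CR_{\pi_R}\le3$ whenever
\begin{align} \label{eq:cond}
\max_n\,m_n/\gamma_n\le6\min_n\gamma_n .
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $c=1+1/\sqrt2$. Lemma~\ref{lem:lower}(a) gives $T_n^{\max}\ge ca_n$, so
$\sum_n\gamma_n/T_n^{\max}\le2/c$ by Lemma~\ref{lem:lower}(b). By
Lemma~\ref{lem:piR},
\begin{align*}
A_\ell(\pi_R)-\eta\le\mu_\ell+(2/c)\,T_\ell^{\max}
=a_\ell\,h(\mu_\ell/a_\ell),
\end{align*}
where $h(x)=x+(2/c)\big(1+\sqrt{1-x^2/2}\big)$. On $[0,1]$ we have
$h'\ge1-\sqrt2/c>0$, so $h(\mu_\ell/a_\ell)\le h(1)=3$. Finally,
\eqref{eq:cond} implies $\eta\le3\gamma_\ell$ for every $\ell$.
\end{IEEEproof}

For exponential delays, $m_n=2\gamma_n^2$, and \eqref{eq:cond} says that the
means are within a factor of $3$ of each other. The exponential instances
simulated in~\cite{saurav} all have this property.

\section{Conclusion}

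The non-preemptive multi-source M/G/1 model admits a $3$-competitive randomized
policy for arbitrary delay distributions. The factor $3$ comes from adding three
terms, each of which is at most the target. The policy originally proposed for
this purpose has no constant ratio in general, but it attains the per-source
factor $3$ under the moment condition \eqref{eq:cond}. We do not claim that $3$
is the best possible constant.

\begin{thebibliography}{10}

\bibitem{saurav}
K.~Saurav, ``3-competitive policy for minimizing age of information in
multi-source M/G/1 queuing model,'' arXiv:2201.03502, 2022.

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one
update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{kadota}
I.~Kadota and E.~Modiano, ``Minimizing the age of information in wireless
networks with stochastic arrivals,'' arXiv:1905.07020, 2019.

\bibitem{gamgam}
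E.~O. Gamgam, N.~Akar, and S.~Ulukus, ``Minimizing age of information with
generate at will status updates and age-agnostic cyclic scheduling,''
arXiv:2311.18791, 2023.

\bibitem{stride}
C.~A. Waldspurger and W.~E. Weihl, ``Stride scheduling: Deterministic
proportional-share resource management,'' Tech. Memo MIT/LCS/TM-528, 1995.

\bibitem{kempe}
D.~Kempe, L.~J. Schulman, and O.~Tamuz, ``Quasi-regular sequences and optimal
schedules for security games,'' in \emph{Proc. ACM-SIAM SODA}, 2018,
pp.~1625--1644.

\bibitem{sun}
Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff,
``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf.
Theory}, vol.~63, no.~11, pp.~7492--7508, 2017.

\bibitem{kenyon}
C.~Kenyon and N.~Schabanel, ``The data broadcast problem with non-uniform
transmission times,'' \emph{Algorithmica}, vol.~35, 2003.

\bibitem{vaze}
K.~Saurav and R.~Vaze, ``Scheduling to minimize age of information with
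multiple sources,'' arXiv:2204.02953, 2022.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge
University Press, 2019.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:lower}} \label{app:lower}

Fix a policy with $\E[L_\ell]\le\alpha_\ell$ for all $\ell$. Statements about
sample paths below hold almost surely. Each $L_\ell$ is finite, so each source
delivers infinitely many fresh packets.

Fix $\ell$. Let its $i$th fresh transmission have generation time $g_i$, delay
$d_i$ and completion time $r_i$, with $g_0=r_0=0$. Freshness is known when a
transmission starts, so the $d_i$ are i.i.d.\ with distribution $\cD_\ell$. Put
\begin{align*}
G_i=g_i-g_{i-1},\quad Z_i=r_i-g_i\ge d_i,\quad Q_k=\sum_{i\le k}G_i^2 .
\end{align*}
On $[r_{i-1},r_i)$ the age rises with slope $1$ from $Z_{i-1}$ to $G_i+Z_i$,
where $Z_0=0$. Therefore
\begin{align} \label{eq:area}
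\int_0^{r_k}\Delta_\ell(t)\,dt
=\frac{Q_k}{2}+\sum_{i\le k}G_iZ_i+\frac{Z_k^2}{2}.
\end{align}
The left side is $O(r_k)$, and $r_k\ge g_k\to\infty$. Hence
$Z_k=O(\sqrt{r_k})$, $g_k/r_k\to1$, and $Q_k=O(g_k)$.

We bound $Q_k$ from below in two ways. By Cauchy--Schwarz, $Q_k\ge g_k^2/k$.
Also, each $G_i$ is a sum of consecutive inter-generation times, so $Q_k$ is at
least the sum of the squares of all inter-generation times up to $g_k$. These
have mean $\mu_\ell$ and second moment $2\mu_\ell^2$, so the strong law gives
$Q_k\ge(2\mu_\ell-o(1))g_k$.

Next, $G_i$ is chosen before $d_i$ is revealed, and this implies
\begin{align} \label{eq:mart}
\sum_{i\le k}G_id_i\ge(\gamma_\ell-o(1))\,g_k .
\end{align}
Indeed, fix an integer $b$, and let $\xi_i=\min(d_i,b)-\E[\min(d_i,b)]$. The
partial sums of $\sum_iG_i\xi_i/(1+Q_i)$ form a martingale. It is bounded in
$L^2$, because $\sum_iG_i^2/(1+Q_i)^2\le1$, so it converges. Kronecker's
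lemma\footnote{If $0<c_k\uparrow\infty$ and $\sum_ix_i/c_i$ converges, then
$\sum_{i\le k}x_i=o(c_k)$ \cite{durrett}.} gives
$\sum_{i\le k}G_i\xi_i=o(Q_k)=o(g_k)$. Letting $b\to\infty$ proves
\eqref{eq:mart}.

Let $\tau_\ell=\limsup_kr_k/k$. It is at least $\mu_\ell>0$, since at least $k$
packets are generated by time $r_k$. Dividing \eqref{eq:area} by $r_k$ and
using the three bounds, we obtain
\begin{align*}
L_\ell\ge\gamma_\ell+\max\{\mu_\ell,\ \tau_\ell/2\}.
\end{align*}
Taking expectations proves (a), and shows that $\E[\tau_\ell]\le T_\ell$.

By time $t$, each source $n$ has completed at least $(1-o(1))t/\tau_n$ fresh
transmissions. Transmissions do not overlap, so their lengths add up to at most
$t$. Nothing is delivered in the interior of a transmission, so one of length
$d$ contributes at least $d^2/2$ to $\int_0^t\Delta_\ell$. The strong law,
applied to the delays and to their squares (whose mean may be infinite), gives
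\begin{align*}
\sum_n\frac{\gamma_n}{\tau_n}\le1,\qquad
\sum_n\frac{m_n}{2\tau_n}\le L_\ell .
\end{align*}
By Jensen's inequality, $\E[1/\tau_n]\ge1/T_n$. Taking expectations proves (b)
and (c). \hfill\IEEEQED

\section{Proofs of Lemma \ref{lem:slot} and Lemma \ref{lem:upper}}
\label{app:upper}

\subsection{Proof of Lemma \ref{lem:slot}}

Extend the Poisson process of source $\ell$ to negative times, and let $B_k$ be
the distance from $s_k$ back to its latest point. The process is
shift-invariant and independent of the slots. Hence $(Y_k,d_k,B_k)_{k\ge1}$ is
stationary, and given the slots, $B_k$ is exponential with mean $\mu_\ell$.

Once $s_k$ exceeds the first actual generation time, we have
$\Delta_\ell(t)=B_k+t-s_k$ between the ends of slots $k$ and $k+1$. The
integral of this expression over that interval is
\begin{align*}
H_k=B_k(Y_k+d_{k+1}-d_k)+\frac{(Y_k+d_{k+1})^2-d_k^2}{2}.
\end{align*}
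Since $d_k\le Y_k$, all terms are integrable, and
\begin{align*}
\E[H_k]=(\mu_\ell+\gamma_\ell)\,\E[Y]+\E[Y^2]/2 .
\end{align*}
By Birkhoff's ergodic theorem~\cite{durrett}, the averages of the stationary
integrable sequence $(H_k)$ converge almost surely to a random variable $H$
with $\E[H]=\E[H_1]$. Slot $k$ ends between $s_k$ and $s_{k+1}$, that is, at
time $(\E[Y]+o(1))k$. As $\int_0^t\Delta_\ell$ is increasing in $t$, it follows
that $t^{-1}\int_0^t\Delta_\ell\to H/\E[Y]$. Taking expectations gives
\eqref{eq:slot}. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:upper}}

Let $x_n=T_\ell/T_n$, so that $(1-\rho)T_\ell+\sum_nx_n\gamma_n=T_\ell$. We
check the hypotheses of Lemma~\ref{lem:slot}. By the observation after
Definition~\ref{def:slot}, the slots are independent of packet generation, and
$d_{k+1}$ is independent of $Y_k$. Seen from the $k$th tick of source $\ell$,
the shifts of the other sources are independent and uniform, for every $k$.
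Hence $(Y_k,d_k)$ is stationary. Source $n$ has $kx_n+O(1)$ ticks before that
tick, so $s_k/k\to T_\ell$ by the strong law.

Let $K_n$ count the ticks of source $n$ in $[U_\ell,U_\ell+T_\ell)$. The $K_n$
are independent, and $K_n$ equals $\lfloor x_n\rfloor$ plus a Bernoulli
variable with mean $x_n-\lfloor x_n\rfloor$. Thus $\E[K_n]=x_n$ and
$\Var(K_n)\le x_n$. The gap $Y$ consists of $(1-\rho)T_\ell$ units of idle time
and $K_n$ slots of each source $n$. Therefore $\E[Y]=T_\ell$, and
\begin{align*}
\Var(Y)&=\sum_n\big(x_n(m_n-\gamma_n^2)+\gamma_n^2\Var(K_n)\big)\\
&\le\sum_nx_nm_n=2T_\ell V(\bT).
\end{align*}
So $\E[Y^2]/(2\E[Y])\le T_\ell/2+V(\bT)$, and \eqref{eq:slot} gives
\eqref{eq:upper}. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:piR}} \label{app:piR}

Under $\pi_R$ the pairs $(Y_k,d_k)$ are i.i.d. Write $Y=d_1+W$, where $W$ is
the total length of a geometric number of slots of other sources. Then $W$ is
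independent of $d_1$ and has a finite second moment, so Lemma~\ref{lem:slot}
applies. Conditioning on the first pick after the slot of source $\ell$ gives
\begin{align*}
p_\ell\,\E[W]&=\sum_{n\ne\ell}p_n\gamma_n,\\
p_\ell\,\E[W^2]&=\sum_{n\ne\ell}p_nm_n+2p_\ell\,(\E[W])^2,
\end{align*}
as in \cite[(22)--(23)]{gamgam}. Hence $\E[Y]=\sum_np_n\gamma_n/p_\ell$ and
$\E[Y^2]=\sum_np_nm_n/p_\ell+2\,\E[W]\,\E[Y]$. By \eqref{eq:slot},
\begin{align*}
A_\ell(\pi_R)=\mu_\ell+\gamma_\ell+\eta+\E[W]=\mu_\ell+\E[Y]+\eta,
\end{align*}
which is the stated formula. \hfill\IEEEQED

\end{document}
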